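\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ar}{\operatorname{Ar}}

\begin{document}

\title{Sequential Empirical Measure Processes\\ over Arbitrary Donsker Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the classes $\cH$ of time weights, bounded or not, for which the sequential empirical measure process indexed by $\cH\cdot\cG$ satisfies the functional central limit theorem for every Donsker class $\cG$. Two conditions are together necessary and sufficient: the invariance principle for real valued $\cH$-indexed sums, and a bound on the expected maximal area of a union of random rectangles. For bounded weights we also characterize the uniform law of large numbers.
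\end{abstract}

\section{Introduction}

\noindent Let $X_1,X_2,\dots$ be independent observations with common law $\nu$ on a measurable space $(U,\mathcal U)$. Attaching to each observation its rescaled time gives the \textit{sequential empirical measure} $\mathbb P_n\triangleq n^{-1}\sum_{i\le n}\delta_{(i/n,X_i)}$. Its mean is $\lambda_n\otimes\nu$, where $\lambda_n\triangleq n^{-1}\sum_{i\le n}\delta_{i/n}$ discretizes Lebesgue measure $\lambda$ on $[0,1]$. Given a class $\cH$ of functions on $[0,1]$ and a class $\cG$ of functions on $U$, we study
\[
Z_n(h,g)\triangleq\sqrt n\,(\mathbb P_n-\lambda_n\otimes\nu)(hg)
=\frac1{\sqrt n}\sum_{i=1}^n h(i/n)\big(g(X_i)-\nu(g)\big).
\]
We say that $\cH\cdot\cG$ \textit{satisfies the functional central limit theorem} (F.C.L.T.) if $Z_n$ converges weakly in $\ell^\infty(\cH\times\cG)$ to a tight centered Gaussian process $Z$ with
\[
\operatorname{Cov}\big(Z(h,g),Z(h',g')\big)=\lambda(hh')\,[\nu(gg')-\nu(g)\nu(g')].
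\]

\noindent For $\cH=\{\one_{[0,t]}:0<t\le1\}$, the F.C.L.T. holds exactly when $\cG$ is Donsker; see Dudley and Philipp [1983] and van der Vaart and Wellner [1996], Theorem 2.12.1. El-Dakkak [2008], Theorems 10 and 11, building on Ziegler [1997], allows $\cH$ to be any uniformly bounded Vapnik-\v Cervonenkis (V.C.) graph class of almost everywhere continuous functions such that
\begin{equation}\label{osc}
\lambda_n(h^2)\to\lambda(h^2)\quad(h\in\cH),\qquad
\sup_{h,h'\in\cH}\big|(\lambda_n-\lambda)\big((h-h')^2\big)\big|\to0
\end{equation}
(the first requirement is automatic for such functions). In exchange, $\cG$ must be a V.C. graph class, and either $\cG$ is uniformly bounded, or it has a square integrable envelope and $\cH\cdot\cG$ is itself a V.C. graph class.

Other sufficient conditions are known. Morrow and Philipp [1986] treat vector valued sums indexed by sets, under entropy conditions on the sets. Scholze and Steland [2024] and Palm and Nagler [2025] treat smoothed or weighted sequential processes of dependent data, under moment and entropy conditions. Under boundedness or envelope assumptions, products can also be handled by the permanence arguments of van der Vaart and Wellner [1996], Section 2.10. The closest sharp result we know concerns a single random weight: Ledoux and Talagrand [1986] show that multiplication by an independent real variable preserves the central limit theorem in every Banach space if and only if that variable lies in the Lorentz space $L_{2,1}$.

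\bigskip

\noindent Our purpose is to find \textit{all} the classes $\cH$ that can be paired with \textit{every} Donsker class. No entropy condition is imposed on either class, the weights may be unbounded, and the envelope of $\cG$ need not be square integrable. The answer involves the following functional. For $a\in\R^n$ and $z\in[0,\infty)^n$, let
\[
\Ar(a,z)\triangleq\text{area of }\bigcup_{i\le n}[0,|a_i|]\times[0,z_i]
=\int_0^\infty\max\{z_i:|a_i|>t\}\,dt ,
\]
with $\max\varnothing=0$. Let $\zeta=(\zeta_i)$ be i.i.d. Fr\'echet variables, $P(\zeta_i\le t)=\exp(-t^{-2})$ for $t>0$. For a bounded set $A\subset\R^n$, put
\[
\theta(A)\triangleq E\sup_{a\in A}\Ar(a,\zeta).
\]
Finally, let $A_n\triangleq\{(h(i/n)/\sqrt n)_{i\le n}:h\in\cH\}$. Our two conditions are:

\begin{enumerate}
\item[(C1)] for every i.i.d. real sequence $(\xi_i)$ with mean $0$ and variance $1$, the process $S_n(h)\triangleq n^{-1/2}\sum_{i\le n}h(i/n)\xi_i$ converges weakly in $\ell^\infty(\cH)$ to a tight centered Gaussian process with covariance $\lambda(hh')$;
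\item[(C2)] $\sup_n\theta(A_n)<\infty$.
\end{enumerate}

\noindent Throughout, $\cH\subset L_2(\lambda)$ and $H\triangleq\sup_{h\in\cH}|h|$ is finite on $(0,1]$. Classes $\cG$ are \textit{permissible} (Pollard [1984], Appendix C), as in El-Dakkak [2008], and probability spaces are complete. In central limit theorems it is understood that $\cG\subset L_2(\nu)$ and that $\sup_g|g(x)-\nu(g)|<\infty$ for every $x$. We write $[n]=\{1,\dots,n\}$, and $N(t,\cdot,\cdot)$ for covering numbers. The $\eps_i$ are Rademacher variables independent of everything else, and $C$ is a universal constant that may change from line to line.

Section \ref{s:lln} characterizes the uniform law of large numbers and answers a problem posed by El-Dakkak. Section \ref{s:clt} contains the main result, Theorem \ref{main}, together with the inequality behind it and some examples. Proofs are gathered in Section \ref{s:proofs}.

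\section{Uniform laws of large numbers}\label{s:lln}

Theorem 5 of El-Dakkak [2008] is an almost sure uniform law for products $B\times W$, where $B$ ranges over a V.C. class of regular Borel sets (sets of positive measure with null boundary) and $W$ over a V.C. class $\mathcal W$. That paper asks what happens without the V.C. assumption on the sets $B$. The classical methods of Gin\'e and Zinn [1984] give a complete answer.

\begin{theorem}\label{lln}
Let $\cH$ be uniformly bounded. Let $\cG$ be a $\nu$-Glivenko-Cantelli class with integrable envelope, containing a function that is not $\nu$-almost surely constant. The following are equivalent:
\begin{enumerate}
\item[(i)] $\sup_{h,g}|(\mathbb P_n-\lambda_n\otimes\nu)(hg)|\to0$ almost surely;
\item[(ii)] the same convergence holds in probability;
\item[(iii)] $\log N(t,\cH,L_1(\lambda_n))=o(n)$ for every $t>0$.
\end{enumerate}
\end{theorem}

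\begin{example}\upshape
Let $\cH$ consist of indicators of sets, with $m_n$ distinct traces on $\{1/n,\dots,1\}$. For $t<1$, an $L_1(\lambda_n)$-ball of radius $t$ contains at most $(e/t)^{tn}$ traces. Hence (iii) says that $\log m_n=o(n)$, and this is the answer to the question above as soon as $0<\nu(W)<1$ for some $W\in\mathcal W$. The law fails for finite unions of intervals, where $m_n=2^n$. It holds for arbitrary unions of the intervals $(2^{-j-1},2^{-j}]$, $j\ge0$. These do not form a V.C. class, but $m_n\le2n$.
\end{example}

\section{Functional central limit theorems}\label{s:clt}

\begin{definition}
$\cH$ is a \emph{Donsker multiplier class} if $\cH\cdot\cG$ satisfies the F.C.L.T. for every probability space $(U,\mathcal U,\nu)$ and every $\nu$-Donsker class $\cG$.
\end{definition}

\begin{theorem}\label{main}
$\cH$ is a Donsker multiplier class if and only if (C1) and (C2) hold. If they hold, and some $h\in\cH$ is bounded away from zero on an interval of positive length, then for every $\nu$ and every $\cG$,
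\[
\cH\cdot\cG\text{ satisfies the F.C.L.T.}\quad\Longleftrightarrow\quad\cG\text{ is $\nu$-Donsker.}
\]
\end{theorem}

\noindent The theorem rests on an inequality for arbitrary sets of weights. For a bounded set $A\subset\R^n$, let $\bar a_i\triangleq\sup_{a\in A}|a_i|$ and
\[
\kappa(A)\triangleq\sup\Big\{E\sup_{a\in A}\Big|\sum_{i\le n}\eps_ia_i\xi_i\Big|:\ (\xi_i)\text{ i.i.d. real},\ E\xi_1^2\le1\Big\}.
\]
For $\cG\subset L_2(\nu)$ and an integer $N\ge1$, let
\[
\sigma(\cG)\triangleq\sup_{g\in\cG}\|g\|_2,\qquad
D_N(\cG)\triangleq\sup_{p\ge N}\frac1{\sqrt p}\,E\sup_{g\in\cG}\Big|\sum_{i\le p}\eps_ig(X_i)\Big|.
\]

\begin{theorem}\label{ineq}
For all such $A$, $\cG$ and $N$,
\begin{equation}\label{chevet}
E\sup_{a\in A,\,g\in\cG}\Big|\sum_{i\le n}\eps_ia_ig(X_i)\Big|
\le C\Big[\kappa(A)\,\sigma(\cG)+\big(\theta(A)+\sqrt N\,\|\bar a\|_\infty\big)D_N(\cG)\Big].
\end{equation}
Moreover, for every $A$, the supremum of the left side over all $\nu$ and $\cG$ with $D_1(\cG)\le1$ lies between $C^{-1}(\kappa(A)+\theta(A))$ and $C(\kappa(A)+\theta(A))$.
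\end{theorem}

\noindent Inequality (\ref{chevet}) has the shape of the Gaussian inequality of Chevet [1978]. To relate it to multiplier inequalities, write $\|a\|_{2,1}\triangleq\int_0^\infty|\{i:|a_i|>t\}|^{1/2}dt$. By Lemma \ref{area} below,
\begin{equation}\label{sandwich}
\sqrt\pi\,\max\Big(\|\bar a\|_2,\ \sup_{a\in A}\|a\|_{2,1}\Big)\le\theta(A)\le\sqrt\pi\,\|\bar a\|_{2,1}.
\end{equation}
So, for a single function $h$, condition (C2) is the discrete form of the $L_{2,1}$ condition of Ledoux and Talagrand. The upper bound in (\ref{sandwich}) yields at once the following consequence of Theorem \ref{main}.

\begin{corollary}\label{bounded}
Suppose that $\cH$ is uniformly bounded or, more generally, that $\sup_n\int_0^\infty\lambda_n(H>t)^{1/2}dt<\infty$. Then $\cH$ is a Donsker multiplier class if and only if (C1) holds.
\end{corollary}

\noindent Condition (C1) concerns real variables only. We do not analyze it for general $\cH$, but under a uniform entropy bound it becomes explicit.

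\begin{corollary}\label{entropy}
Suppose that $\cH$ is a V.C. graph class or, more generally, that
\begin{equation}\label{ue}
\int_0^1\sup_Q\sqrt{\log N\big(t\|H\|_{L_2(Q)},\cH,L_2(Q)\big)}\,dt<\infty,
\end{equation}
where $Q$ ranges over the finitely supported probabilities on $(0,1]$ with $Q(H^2)>0$. Then $\cH$ is a Donsker multiplier class if and only if (\ref{osc}) and (C2) hold and
\begin{equation}\label{negl}
\max_{i\le n}H(i/n)=o(\sqrt n).
\end{equation}
If $\cH$ is also uniformly bounded, (\ref{osc}) alone is necessary and sufficient.
\end{corollary}

\begin{remark}\upshape
The last statement contains Theorems 10 and 11 of El-Dakkak [2008]. It shows that their hypothesis (\ref{osc}) is necessary, and that all their hypotheses on $\cG$ and $\cH\cdot\cG$ can be replaced by the Donsker property of $\cG$. By Theorem \ref{main}, that property is necessary too in their setting, unless every $h\in\cH$ vanishes almost everywhere.
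\end{remark}

\noindent The first two examples below show that neither of (C1) and (C2) implies the other.

\begin{example}\upshape
Let $\cH$ consist of the functions with $|h(0)|\le1$ and $|h(s)-h(t)|\le|s-t|^\beta$, where $0<\beta\le1$. This class is bounded, satisfies (\ref{osc}), and is not a V.C. graph class. Its entropy at scale $t$ has order $t^{-1/\beta}$, both in the uniform norm and in $L_2(\lambda)$. It is therefore a Donsker multiplier class for $\beta>1/2$. For $\beta\le1/2$, (C1) fails by Sudakov's minoration.
\end{example}

\begin{example}\upshape
Let $q$ be positive and nondecreasing on $(0,1]$, and let $\cH$ be the V.C. graph class of the functions $h_t=\one_{(0,t]}/q(t)$, $0<t\le1$. Then \textit{the weighted process}
\[
\frac1{q(t)\sqrt n}\sum_{i\le nt}\big(g(X_i)-\nu(g)\big)
\]
\textit{satisfies the F.C.L.T. for every Donsker class if and only if $\int_0^1q^{-2}\,d\lambda<\infty$.}

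Indeed, $H=1/q$ and $\Ar(a,z)=\max_i|a_i|z_i$ for $a\in A_n$. By (\ref{stable}) below, $\theta(A_n)^2=\pi\lambda_n(q^{-2})$, so (C2) is equivalent to finiteness of the integral. If it is finite, then (\ref{osc}) and (\ref{negl}) hold, because $\sup_{s,t}|(\lambda_n-\lambda)(h_sh_t)|$ and $H(1/n)^2/n$ are both at most $\int_0^{1/n}q^{-2}\,d\lambda$. By contrast, (C1) requires only the Chibisov-O'Reilly condition (Szyszkowicz [1996]). It holds for $q(t)=\sqrt{t\log(e/t)}$, where the integral diverges.
\end{example}

\begin{example}\upshape
Taking $1/q\in L_2\setminus L_{2,1}$ above shows that $\theta$ is not equivalent to the upper bound in (\ref{sandwich}). Nor is it controlled by the lower bound together with $\kappa$. Take disjoint blocks $B_1,\dots,B_L$ with $|B_m|=4^m$. Let $A$ consist of the vectors having exactly one nonzero entry in each $B_m$, equal to $2^{-m}/\sqrt L$. Then $\|\bar a\|_2=1$ and $\|a\|_{2,1}\le1$. If $\xi^*$ is the decreasing rearrangement of $|\xi_1|$, then $E\max_{i\le p}|\xi_i|\le p\int_0^{1/p}\xi^*$, so the Cauchy-Schwarz and Hardy inequalities give $\kappa(A)\le C$. However,
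\[
\theta(A)\ge L^{-1/2}\sum_m2^{-m-1}E\max_{i\in B_m}\zeta_i=\tfrac12\sqrt{\pi L}.
\]
\end{example}

\section{Proofs}\label{s:proofs}

\subsection{Ancillary lemmas}

We use the following published results.

\begin{enumerate}
\item[(T1)] \textit{Symmetrization and contraction} (Ledoux and Talagrand [1991], Lemma 6.3, Theorems 4.4 and 4.12). For independent centered processes $Y_i$, the quantities $E\|\sum Y_i\|$ and $E\|\sum\eps_iY_i\|$ are within a factor $2$ of each other, $\|\cdot\|$ being the supremum norm. Multiplying the terms of $\sum\eps_ix_i$ by scalars of modulus at most $1$ does not increase the expected norm, and at most doubles the tail probabilities of the norm. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then $E\sup_{t\in T}|\sum\eps_i\varphi(t_i)|\le2E\sup_{t\in T}|\sum\eps_it_i|$.

\item[(T2)] \textit{Majorizing measure theorem} (Talagrand [2014], Theorem 2.4.1). Let $(W_t)_{t\in T}$ be a centered Gaussian process with canonical distance $d$, such that $E\max_{t\in F}W_t\le M$ for all finite $F$. There are sets $T_k\subset T$ with $|T_k|\le2^{2^k}$ and $\sup_t\sum_{k\ge1}2^{k/2}d(t,T_k)\le CM$.

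\item[(T3)] \textit{Talagrand's inequality} (Talagrand [1996], Massart [2000]). Let $Y=\max_{t\in T}|\sum_iY_{it}|$, with $T$ finite and the vectors $(Y_{it})_t$ independent and centered. If $|Y_{it}|\le b$ and $\sum_iEY_{it}^2\le s^2$, then $P\big(Y>C(EY+s\sqrt x+bx)\big)\le e^{-x}$ for $x>0$.

\item[(T4)] \textit{Self-bounding functions} (Boucheron, Lugosi and Massart [2013], Theorem 6.12). Let $Y\ge0$ be a function of independent variables, and $Y^{(i)}$ a function of all but the $i$-th. If $0\le Y-Y^{(i)}\le1$ and $\sum_i(Y-Y^{(i)})\le Y$, then $\log Ee^{tY}\le(e^t-1)EY$ for $t\ge0$.

\item[(T5)] \textit{Hoffmann-J\o rgensen's inequality} (Ledoux and Talagrand [1991], Proposition 6.8). If the $Y_i$ are independent and symmetric and $P(\|\sum Y_i\|>t)\le1/24$, then $E\|\sum Y_i\|\le C(t+E\max_i\|Y_i\|)$.
\end{enumerate}

\noindent We also use the elementary facts
\begin{equation}\label{half}
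\tfrac12\min(1,x)\le1-e^{-x}\qquad(x\ge0),
\end{equation}
\begin{equation}\label{stable}
\max_i|c_i|\zeta_i\overset{d}{=}\|c\|_2\,\zeta_1,\qquad E\zeta_1=\sqrt\pi .
\end{equation}
For $a\in\R^n$ and an integer $m$, let $I_m(a)\triangleq\{i:2^{-m-1}<|a_i|\le2^{-m}\}$. Maxima of vectors, and monotonicity of functions of vectors, are understood coordinatewise.

\begin{lemma}\label{area}
The bounds (\ref{sandwich}) hold, and
\begin{equation}\label{dyadic}
\sum_m2^{-m}\max_{i\in I_m(a)}z_i\le4\Ar(a,z).
\end{equation}
If $\theta(A)>0$, then $P\big(\sup_{a\in A}\Ar(a,\zeta)>\theta(A)/4\big)>1/2$.
\end{lemma}

\begin{proof}
We have $\max_i\bar a_iz_i\le\sup_a\Ar(a,z)\le\Ar(\bar a,z)$, and $E\Ar(a,\zeta)=\sqrt\pi\|a\|_{2,1}$ by (\ref{stable}). This gives (\ref{sandwich}). For $2^{-m-2}\le t<2^{-m-1}$ we have $I_m(a)\subset\{i:|a_i|>t\}$, and integrating in $t$ gives (\ref{dyadic}).

The function $\Psi(z)=\sup_a\Ar(a,z)$ is nondecreasing and positively homogeneous. The maximum of $j^2$ independent copies of $\zeta$ has the law of $j\zeta$. So if $P(\Psi(\zeta)\le t)\ge1/2$, then $P(\Psi(\zeta)\le jt)^{j^2}\ge1/2$, whence $P(\Psi(\zeta)>jt)\le j^{-2}\log2$ for all $j\ge1$. Summing over $j$ gives $\theta(A)\le3t$, which excludes $t=\theta(A)/4$.
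\end{proof}

\noindent The next lemma provides the test classes for the lower bounds. It plays the part of the counterexamples in Ledoux and Talagrand [1986].

\begin{lemma}\label{test}
Let $(\eta_l)_{l\ge0}$ be nonincreasing with values in $(0,1]$. On a countable probability space there is a countable class $\cG_\eta$ such that the process $(g(X_1))_{g\in\cG_\eta}$ is symmetric, $D_1(\cG_\eta)\le C$, and, for every $n$ and every bounded $A\subset\R^n$,
\begin{equation}\label{lower}
P\Big(\sup_{a\in A,\,g\in\cG_\eta}\Big|\sum_{i\le n}a_ig(X_i)\Big|\ge\frac{\eta_n\theta(A)}{16}\Big)\ge\frac1{12}.
\end{equation}
If $\eta_l\to0$, then $\cG_\eta$ is Donsker.
\end{lemma}

\begin{proof}
Let $X_i=(\Lambda_i,J_i,\eps_i')$. Here $\Lambda_i$ is the least integer $l\ge0$ with $\zeta_i\le2^l$, the variable $J_i$ is uniform on $[16^{\Lambda_i}]$ given $\zeta_i$, and $\eps_i'$ is an independent random sign. Let $\cG_\eta$ consist of the functions
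\[
g(l,j,e)=e\,s_l\,\eta_l\,2^l\,\one\{j=j_l\},
\]
where $j_l\in[16^l]$, $s_l\in\{-1,0,1\}$, and only finitely many $s_l$ are nonzero.

Put $M_{p,l}=\max_j|\sum_{i\le p}\eps_i'\one\{\Lambda_i=l,J_i=j\}|$ and $x=p4^{-l}$. Since $P(\Lambda_i=l)\le4^{1-l}$, we have $EM_{p,l}\le4x$. Summing fourth moments over $j$ gives $EM_{p,l}^4\le4x+48x^216^{-l}$. Hence
\[
p^{-1/2}2^lEM_{p,l}\le\min(4x^{1/2},2x^{-1/4})+3\cdot2^{-l}.
\]
The sum of these bounds over $l$ is at most $C$, uniformly in $p$. Thus $D_1(\cG_\eta)\le C$. Setting $s_l=0$ for $l>l'$ leaves a finite class, and changes the empirical process by at most $C\eta_{l'}$ in expected supremum norm. So $\cG_\eta$ is Donsker if $\eta_l\to0$.

For (\ref{lower}) we may assume $\theta(A)>0$. As $P(\max_{i\le n}\Lambda_i>n)\le n4^{-n}\le1/4$, Lemma \ref{area} shows that, with probability at least $1/4$, all $\Lambda_i\le n$ and some $a\in A$ has $\Ar(a,\zeta)>\theta(A)/4$. Fix such a $\zeta$, such an $a$, and the $J_i$. Put $\alpha_l=\max\{|a_i|:\Lambda_i=l\}$. The rectangles with $\Lambda_i=l$ lie in $[0,\alpha_l]\times[0,2^l]$, so $S\triangleq\sum_l\eta_l2^l\alpha_l\ge\eta_n\theta(A)/4$. Now
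\[
\sup_g\Big|\sum_ia_ig(X_i)\Big|=\sum_l\eta_l2^l\max_j\Big|\sum_i\eps_i'a_i\one\{\Lambda_i=l,J_i=j\}\Big|.
\]
By symmetry, the $l$-th maximum is at least $\alpha_l$ on an event $E_l$ of conditional probability at least $1/2$. The variable $\sum_l\eta_l2^l\alpha_l\one_{E_l}$ lies in $[0,S]$ and has mean at least $S/2$. It is therefore at least $S/4$ with probability at least $1/3$.
\end{proof}

\noindent The following comparison is proved by adapting the site-splitting argument of van den Berg and Kesten [1985].

\begin{lemma}\label{replace}
Let $l$ and $s$ range over finite sets. For $B\subset[n]$, let $e_l(B)$ be a $\{0,1\}$-valued function of $(X_i)_{i\in B}$, pointwise nondecreasing in $B$, with $P(e_l(B)=1)\le p_l|B|$. For each $s$, let $(B_{sl})_l$ be pairwise disjoint subsets of $[n]$, and let $c_{sl}\ge0$. Let $J$ be a uniformly distributed subset of $[n]$, independent of the sample. Let the $S_l$ be independent random sets, $S_l$ containing each point of $[n]$ independently with probability $1-e^{-p_l}$. Then
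\[
E\max_s\sum_lc_{sl}\,e_l(B_{sl}\cap J)\le2\,E\max_s\sum_lc_{sl}\,\one\{B_{sl}\cap S_l\ne\varnothing\}.
\]
\end{lemma}

\begin{proof}
Let $X^l=(X_i^l)_{i\le n}$ be independent copies of the sample. For $i=1,\dots,n$ in turn, modify the maximum on the left as follows: put $i$ in $J$, and let $e_l$ read $X_i^l$ instead of $X_i$. We claim that each step increases the maximum stochastically.

Condition on all variables at sites other than $i$. Let $M$ be the value of the maximum when $i\notin J$. For each $s$, the site $i$ belongs to at most one $B_{sl}$. By monotonicity there are therefore functions $f_l$ such that the old value is $M\vee\max_lf_l(X_i)$ when $i\in J$, and the new value is $M\vee\max_lf_l(X_i^l)$. For $t\ge M$, put $\rho_l=P(f_l(X_i)>t)$. The old value exceeds $t$ with probability at most $\frac12\min(1,\sum\rho_l)$. The new one does so with probability $1-\prod(1-\rho_l)\ge1-\exp(-\sum\rho_l)$. The claim follows from (\ref{half}).

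Write $e_l'$ for $e_l$ evaluated on $X^l$, and let the $\omega_l$ be independent fair $\{0,1\}$-valued variables. By the claim and Jensen's inequality, the left side is at most
\[
2\,E\max_s\sum_lc_{sl}\,\omega_l\,e_l'(B_{sl}).
\]
Now replace $\omega_le_l'(\cdot)$ by $\one\{\,\cdot\cap S_l\ne\varnothing\}$, one $l$ at a time. Condition on the other terms, and call their sum $d_s$. For $t\ge\max_sd_s$, let $B$ be the union of the sets $B_{sl}$ with $d_s+c_{sl}>t$. The old maximum can exceed $t$ only if $\omega_le_l'(B)=1$, which has probability at most $\frac12\min(1,p_l|B|)$. The new maximum exceeds $t$ exactly when $S_l$ meets $B$, which has probability $1-e^{-p_l|B|}$. We conclude by (\ref{half}).
\end{proof}

\noindent The next lemma is a standard instance of negative association (Joag-Dev and Proschan [1983]).

\begin{lemma}\label{na}
Let $(v_i^1,\dots,v_i^q)$, $i\le n$, be independent nonnegative random vectors, each with at most one nonzero coordinate, and put $v^j=(v_i^j)_{i\le n}$. If $f_1,\dots,f_q$ are positive, bounded, measurable and nondecreasing, then $E\prod_jf_j(v^j)\le\prod_jEf_j(v^j)$.
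\end{lemma}

\begin{proof}
For $n=1$, normalize so that $f_j(0)=1$, and put $x_j=f_j(v^j)-1\ge0$. Then $E\prod(1+x_j)=1+\sum Ex_j\le\prod(1+Ex_j)$. In general, apply this to one index $i$ at a time. Integrating out a coordinate preserves the assumptions on the $f_j$.
\end{proof}

\begin{lemma}\label{scalar}
Condition (C1) implies (\ref{osc}) and (\ref{negl}). Together, (C1) and (C2) imply $\sup_n\kappa(A_n)<\infty$.
\end{lemma}

\begin{proof}
Take $\xi_i$ Gaussian. Then $\lambda_n(hh')\to\lambda(hh')$ for all $h,h'$. Since the limit is tight and Gaussian, $\cH$ is totally bounded in $L_2(\lambda)$ and $S_n$ is asymptotically equicontinuous for that distance (van der Vaart and Wellner [1996], Example 1.5.10). The increments of $S_n$ being Gaussian, this forces
\begin{equation}\label{equi}
\lim_{\delta\downarrow0}\limsup_n\sup_{\|h-h'\|_2\le\delta}\lambda_n\big((h-h')^2\big)=0.
\end{equation}
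Comparison with a finite $\delta$-net gives (\ref{osc}).

Next take $\xi_i$ Rademacher. By Khintchine's inequality the variables $S_n(h)^4$ are uniformly integrable. So
\[
ES_n(h)^4=3\lambda_n(h^2)^2-2n^{-2}\sum_{i\le n}h(i/n)^4\longrightarrow3\lambda(h^2)^2,
\]
and $\max_i|h(i/n)|=o(\sqrt n)$ for each $h$. As $\max_i|(h-h')(i/n)|^2\le n\lambda_n((h-h')^2)$, a finite net and (\ref{equi}) give (\ref{negl}).

Finally, let the $u_i$ be i.i.d. uniform on $[0,1]$. The formula $p_n(f)=E\sup_{a\in A_n}|\sum\eps_ia_if(u_i)|$ defines a continuous seminorm on $L_2(\lambda)$, of norm $\kappa(A_n)$. For fixed $f$, the suprema are bounded in probability by (C1). The largest summand has expected norm at most $\lambda_n(H^2)^{1/2}\|f\|_2$, which is bounded by (C2) and (\ref{sandwich}). So $\sup_np_n(f)<\infty$ by (T5), and the uniform boundedness principle applies.
\end{proof}

\subsection{Proof of Theorem \protect\ref{lln}}

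We may assume that $|h|\le1$ and $\nu(g)=0$ for all $h$ and $g$. Let $G$ be an integrable envelope of $\cG$. Clearly (i) implies (ii).

Assume (ii), and fix $g$ with $\nu(|g|)>0$. By uniform integrability, $E\sup_h|\mathbb P_n(hg)|\to0$. By (T1) and Jensen's inequality, $r_n\triangleq E\sup_h|n^{-1}\sum\eps_ih(i/n)|\to0$. For independent standard Gaussian $\gamma_i$ and any $M$, contraction gives
\[
E\sup_h\Big|\frac1n\sum_{i\le n}\gamma_ih(i/n)\Big|\le Mr_n+E|\gamma_1|\one\{|\gamma_1|>M\}.
\]
So the left side tends to $0$. By Sudakov's minoration it is at least $C^{-1}t\,(n^{-1}\log N(t,\cH,L_2(\lambda_n)))^{1/2}$, and (iii) follows.

Assume (iii), and fix $M,t>0$. Put $\tilde g=g\one\{G\le M\}-\nu(g\one\{G\le M\})$ and $Y_h=\sup_g|\mathbb P_n(h\tilde g)|$. By (T1), the Glivenko-Cantelli property and uniform integrability,
\[
\sup_hEY_h\le4E\sup_g\Big|\frac1n\sum_{i\le n}g(X_i)\Big|\to0.
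\]
Since $|\tilde g|\le2M$, the bounded differences inequality gives $P(Y_h>EY_h+t)\le\exp(-nt^2/(8M^2))$. Take a union bound over a $(t/M)$-net of $\cH$ in $L_1(\lambda_n)$ with $e^{o(n)}$ elements. The Borel-Cantelli lemma gives $\limsup_n\sup_hY_h\le3t$ almost surely. By the strong law for $G\one\{G>M\}$,
\[
\limsup_n\sup_{h,g}|\mathbb P_n(hg)|\le3t+2\nu(G\one\{G>M\})\quad\text{a.s.}
\]
Letting $t\downarrow0$ and $M\uparrow\infty$ proves (i).

\subsection{Proof of Theorem \protect\ref{ineq}}

We truncate along a Gaussian chain for $\cG$. This splits the process into a part controlled by chaining and a remainder in which cancellation is not needed. For a single empirical process the idea is due to Gin\'e and Zinn [1984] and Talagrand [1987]. Here the truncation level depends on the weight $a_i$, and the maximizing $a$ depends on the data. The main work, in Steps 3 to 5, is to bound the remainder by $\theta(A)$.

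\medskip

\noindent\textit{Step 0: normalization and the chain.} By monotone convergence we may assume that $A$ is finite. We may also assume that $A\ne\{0\}$ and that the right side of (\ref{chevet}) is finite. Rescaling first $A$ and then $\cG$, it suffices to bound the left side by $C$ when
\[
\theta(A)+\sqrt N\|\bar a\|_\infty=\tfrac12,\qquad D_N(\cG)+\kappa(A)\sigma(\cG)\le c_0,
\]
where $c_0\le1$ is a small universal constant. By (\ref{sandwich}), $\|\bar a\|_2\le1/2$. Let $l_0$ be the least integer with $4^{l_0}\ge N$, so that $\|\bar a\|_\infty\le2^{-l_0}$. Choose $l_1\ge l_0$ such that every nonzero coordinate of every $a\in A$ exceeds $2^{-l_1-1}$ in modulus, and put $K=2l_1+2$. Unless otherwise indicated, $l$ and $m$ range over $\{l_0,\dots,l_1\}$ and $k$ over $[K]$.

Let $W$ be the isonormal process on $L_2(\nu)$. The central limit theorem and Fatou's lemma give $E\max_{g\in F}|W(g)|\le D_N(\cG)$ for finite $F\subset\cG$. In particular $\sigma(\cG)\le2D_N(\cG)$. Apply (T2) to $\cG\cup\{0\}$. Let $k_0$ be the least positive integer with $2^{k_0/2}\ge\kappa(A)$, and reset $T_k=\{0\}$ for $0\le k<k_0$. If $\pi_kg$ is the first nearest point to $g$ in $T_k$, then
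\[
\sum_{k\ge0}2^{k/2}\|g-\pi_kg\|_2\le CD_N(\cG)+C2^{k_0/2}\sigma(\cG)\le Cc_0 .
\]
Suppressing $g$ from the notation, define
\[
\Delta_k=\pi_kg-\pi_{k-1}g,\qquad w_k=2^{k/2}\|\Delta_k\|_2+2^{-k-2},\qquad b_k=2^{-k}w_k,\qquad y_k=|\Delta_k|/b_k .
\]
If $c_0$ is small enough, then for all $g$,
\begin{equation}\label{chain}
\sum_kw_k\le\tfrac12,\qquad\sum_kb_k\le\tfrac14,\qquad\nu(y_k^2)\le2^k,\qquad\|g-\pi_Kg\|_2\le2^{-l_1-1}.
\end{equation}
By Fubini's theorem the maps $\pi_k$ are Borel in the parameter of the permissible class $\cG$. Hence all the suprema below are measurable.

The vector $(\pi_1g,\dots,\pi_kg)$ takes at most $2^{2^{k+1}}$ values. This yields a principle that we use three times.

\begin{enumerate}
\item[(U)] Suppose that the random variable $Y_k(g)$ depends on $g$ only through $(\pi_1g,\dots,\pi_kg)$, and that $P(Y_k(g)>Cxw_k)\le\exp(-2^kx)$ for all $k$, $g$ and $x\ge1$. Then $E\sup_g(\sum_kY_k(g))_+$ is bounded by a universal constant.
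\end{enumerate}

\noindent Indeed, for $x\ge3$ the supremum exceeds $Cx$ with probability at most $\sum_{k\ge1}\exp(-2^k(x-2))$.

\medskip

\noindent\textit{Step 1: the truncated chain.} Let $\varphi_b(x)=\max(-b,\min(x,b))$. Let $A'$ be a finite subset of the Euclidean unit ball of some $\R^p$, with $\kappa(A')\le2^{k_0/2}$. We claim that
\begin{equation}\label{clip}
E\sup_{a\in A',\,g\in\cG}\Big|\sum_{i\le p}\eps_i\sum_k\varphi_{b_k}\big(a_i\Delta_k(X_i)\big)\Big|\le C.
\end{equation}
Put $Y_k(g)=\max_{a\in A'}|\sum_i\eps_i\varphi_{b_k}(a_i\Delta_k(X_i))|$. It vanishes for $k<k_0$. For $k\ge k_0$, contraction gives $EY_k(g)\le2\kappa(A')\|\Delta_k\|_2\le2w_k$. The summands are bounded by $2^{-k}w_k$, and their variances add up to at most $\|\Delta_k\|_2^2\le2^{-k}w_k^2$. So (T3) verifies the hypothesis of (U), and (\ref{clip}) follows.

For $t>0$, define the remainder
\[
r_g^t=g-\sum_k\varphi_{tb_k}(\Delta_k).
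\]
If $a_i\ne0$, then $a_ig=\sum_k\varphi_{b_k}(a_i\Delta_k)+a_ir_g^{1/|a_i|}$. Let $J$ be an independent, uniformly distributed subset of $[n]$, and put
\[
R_m(a,g)=\sum_{i\in I_m(a)\cap J}\big|r_g^{1/|a_i|}(X_i)\big|.
\]
By (\ref{clip}) with $A'=A$, and Jensen's inequality in $J$, the left side of (\ref{chevet}) is at most
\begin{equation}\label{goal}
C+2\,E\sup_{a,g}\sum_m2^{-m}R_m(a,g).
\end{equation}

\noindent\textit{Step 2: the remainder at one scale.} For a finite set $B$ of indices, let
\[
F_l(B)=\sup_g\sum_{i\in B}\Big(\big|r_g^{2^l}(X_i)\big|+2^l\sum_kb_k\one\{y_k(X_i)>2^l\}\Big).
\]
We claim that
\begin{equation}\label{onescale}
EF_l([4^l])\le C2^l .
\end{equation}
Apply (\ref{clip}) to the single vector $(2^{-l},\dots,2^{-l})\in\R^{4^l}$, for which $\kappa\le1$. As $4^l\ge N$ and $D_N(\cG)\le1$, we obtain $E\sup_g|\sum_{i\le4^l}\eps_ir_g^{2^l}(X_i)|\le C2^l$. Also, by (\ref{chain}),
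\[
\nu\big(|r_g^{2^l}|\big)\le2^{-l_1-1}+\sum_kb_k\,\nu\big((y_k-2^l)_+\big)\le2^{-l_1-1}+2^{-l}\sum_kw_k\le2^{-l}.
\]
Symmetrization and contraction now give $E\sup_g\sum_{i\le4^l}|r_g^{2^l}(X_i)|\le C2^l$. Next, the number of $i\le4^l$ with $y_k(X_i)>2^l$ is binomial with mean at most $2^k$. By Chernoff's bound it exceeds $3x2^k$ with probability at most $\exp(-2^kx)$ for $x\ge1$. Applying (U) to $b_k$ times this number completes the proof of (\ref{onescale}).

Fix a universal $C_1\ge1$ such that $P(F_l([4^l])\le C_12^l)\ge e^{-1/2}$. We deduce that
\begin{align}
P\big(F_l(B)>C_12^l\big)&\le4^{-l}|B|&&\text{for all }B,\label{small1}\\
E\big(F_l(B)-C_12^l\big)_+&\le C2^{-l}|B|&&\text{if }|B|\le4^l.\label{small2}
\end{align}
Only the case $1\le|B|\le4^l$ needs proof. The set $[4^l]$ contains $q=\lfloor4^l/|B|\rfloor\ge4^l/(2|B|)$ disjoint sets $B_j$ of size $|B|$. The variables $\chi_j=(F_l(B_j)-C_12^l)_+$ are i.i.d., and they all vanish with probability at least $e^{-1/2}$. Hence $qP(\chi_1>0)\le1/2$, which gives (\ref{small1}). Moreover,
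\[
qe^{-1/2}E\chi_1\le E\sum_j\chi_j\one\{\chi_{j'}=0\text{ for all }j'\ne j\}\le EF_l([4^l]),
\]
which gives (\ref{small2}).

\medskip

\noindent\textit{Step 3: choosing the scale from the data.} If $i\in I_m(a)$, then $2^m\le1/|a_i|<2^{m+1}$. So, for $l\le m$,
\[
\big|r_g^{1/|a_i|}\big|\le\big|r_g^{2^l}\big|+\sum_kb_k\big((y_k\wedge2^{m+1})-2^l\big)_+ .
\]
For $l=m$ the last sum is at most $2^m\sum_kb_k\one\{y_k>2^m\}$. Put
\[
V_m(t)=\sum_{i\in I_m(a)}\sum_kb_k\big((y_k(X_i)\wedge2^{m+1})-t\big)_+,\qquad\bar I_m=\{i:\bar a_i>2^{-m-1}\}.
\]
We have shown that
\begin{equation}\label{two}
R_m\le F_l(I_m(a)\cap J)+V_m(2^l)\quad(l\le m),\qquad R_m\le F_m(\bar I_m).
\end{equation}

We interpret $V_m$ through a random thinning. Let the $u_i$ be uniform on $[0,1)$, independent of each other and of everything else, and let $E_u$ denote integration in these variables only. Put $\beta_0=0$, $\beta_k=b_1+\dots+b_k\le1/4$, and
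\[
z_i^{g,k}=\sum_{j=1}^ky_j(X_i)\one\{\beta_{j-1}\le u_i<\beta_j\}\quad(0\le k\le K),\qquad z^g=z^{g,K}.
\]
Define
\[
M_m(a)=\max\{2^l:F_l(I_m(a)\cap J)>C_12^l\},\qquad
Q_m(a,g)=E_u\max_{i\in I_m(a)}(z_i^g\wedge2^{m+1}).
\]
Given the sample, the variables $x_i=z_i^g\wedge2^{m+1}$, $i\in I_m(a)$, are independent, and $V_m(t)=\sum_iE_u(x_i-t)_+$ for $t>0$. Let $\rho$ be the conditional probability that $\max_ix_i>t$. Integrating the inequality
\[
\max_ix_i\ge t\one\{\max_ix_i>t\}+\sum_i(x_i-t)_+\one\{x_j\le t\text{ for all }j\ne i\}
\]
gives $Q_m\ge\rho t+(1-\rho)V_m(t)$. Therefore
\begin{equation}\label{VQ}
V_m(t)\ge t\quad\Longrightarrow\quad Q_m\ge t .
\end{equation}

We claim that
\begin{equation}\label{split}
R_m\le4C_1\big(2^{l_0}+M_m+Q_m\big)+\big(F_m(\bar I_m)-C_12^m\big)_+ .
\end{equation}
This is clear if $R_m\le2C_12^{l_0}$. Otherwise, take the largest $l\le m$ with $R_m>2C_12^l$. Then $R_m\le4C_12^l+(F_m(\bar I_m)-C_12^m)_+$, by maximality if $l<m$ and by the second bound in (\ref{two}) if $l=m$. By the first bound in (\ref{two}), either $F_l(I_m(a)\cap J)>C_12^l$ or $V_m(2^l)>2^l$. In view of (\ref{VQ}), $2^l\le M_m+Q_m$ in both cases. This proves (\ref{split}).

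Insert (\ref{split}) into (\ref{goal}). We have $\sum_m2^{l_0-m}\le2$. Since $|\bar I_m|\le4^{m+1}\|\bar a\|_2^2\le4^m$, (\ref{small2}) gives
\[
\sum_m2^{-m}E\big(F_m(\bar I_m)-C_12^m\big)_+\le C\sum_m4^{-m}|\bar I_m|\le C\|\bar a\|_2^2\le C .
\]
It remains to treat $M_m$ and $Q_m$.

\medskip

\noindent\textit{Step 4: the terms $M_m$.} Fix $a$. For each $l$ such that $2^l$ occurs among the $M_m(a)$, let $\mu(l)$ be the least $m$ with $M_m(a)=2^l$. The map $\mu$ is injective, and summing geometric series gives $\sum_m2^{-m}M_m(a)\le2\sum_l2^{l-\mu(l)}$. Consequently
\[
\max_a\sum_m2^{-m}M_m(a)\le2\max_{a,\mu}\sum_{l\in\operatorname{dom}\mu}2^{l-\mu(l)}\,\one\{F_l(I_{\mu(l)}(a)\cap J)>C_12^l\},
\]
where $\mu$ now ranges over all injective partial maps of $\{l_0,\dots,l_1\}$ into itself. For each $s=(a,\mu)$ the sets $B_{sl}=I_{\mu(l)}(a)$ are disjoint; for $l\notin\operatorname{dom}\mu$ we take $B_{sl}=\varnothing$. By (\ref{small1}), Lemma \ref{replace} applies with $p_l=4^{-l}$.

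With the sets $S_l$ of that lemma, put $z_i=\max\{2^l:i\in S_l\}$. These variables are independent, and for $t>0$,
\[
P(z_i\le t)=\exp\Big(-\sum_{l:\,2^l>t}4^{-l}\Big)\ge\exp(-4t^{-2})=P(2\zeta_i\le t).
\]
If $S_l$ meets $I_m(a)$, then $2^l\le\max_{i\in I_m(a)}z_i$. Using injectivity of $\mu$ once more, and then (\ref{dyadic}), we obtain
\[
E\max_a\sum_m2^{-m}M_m(a)\le4\,E\max_a\sum_m2^{-m}\max_{i\in I_m(a)}z_i\le32\,\theta(A)\le16 .
\]

\noindent\textit{Step 5: the terms $Q_m$.} The function
\[
\Phi(z)=\max_{a\in A}\sum_m2^{-m}\max_{i\in I_m(a)}(z_i\wedge2^{m+1})
\]
is bounded, continuous and nondecreasing on $[0,\infty)^n$, and $\sum_m2^{-m}Q_m(a,g)\le E_u\Phi(z^g)$. So it suffices to prove
\begin{equation}\label{last}
E\sup_gE_u\Phi(z^g)\le C .
\end{equation}

First, (T4) applies to $Y=\Phi(\sqrt2\zeta)/2$, with $Y^{(i)}$ obtained by setting $\zeta_i=0$. To see this, fix a maximizing $a$ and a maximizing index in each nonempty $I_m(a)$. Setting any other coordinate to $0$ leaves $Y$ unchanged. Setting a chosen coordinate to $0$ lowers $Y$ by at most the corresponding term. These terms are at most $1$ and add up to $Y$. Hence, by (\ref{dyadic}),
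\begin{equation}\label{start}
\log E\exp\Phi(\sqrt2\zeta)\le C\theta(A)\le C .
\end{equation}

Now fix $g$. For $0\le k\le K$, put $\tau_k=2-4(w_1+\dots+w_k)\ge0$ and
\[
\psi_k(z)=E\exp\Phi\big(z\vee\sqrt{\tau_k}\,\zeta\big).
\]
By (\ref{stable}),
\begin{equation}\label{semigroup}
E\psi_k\big(z\vee2\sqrt{w_k}\,\zeta\big)=\psi_{k-1}(z).
\end{equation}
Let $L_k(g)=\log\psi_k(z^{g,k})-\log\psi_{k-1}(z^{g,k-1})$. It depends on $g$ only through $(\pi_1g,\dots,\pi_kg)$, and
\begin{equation}\label{telescope}
\Phi(z^g)\le\log\psi_K(z^g)=\log\psi_0(0)+\sum_kL_k(g).
\end{equation}
The term $\log\psi_0(0)$ is bounded in (\ref{start}). We shall show that $Y_k(g)=E_uL_k(g)$ satisfies the hypothesis of (U). The reason is that the $k$-th thinning has rate $b_k$, so that about $1/b_k$ disjoint copies of it fit in the sample. This is the mechanism behind the entropy inequalities of Han and Shearer.

Fix $k$, and let $q=\lfloor1/(2b_k)\rfloor\ge1/(4b_k)$. For $j\in[q]$, put
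\[
v_i^j=y_k(X_i)\,\one\{\beta_{k-1}+(j-1)b_k\le u_i<\beta_{k-1}+jb_k\},
\]
\[
L^j=\log\psi_k(z^{g,k-1}\vee v^j)-\log\psi_{k-1}(z^{g,k-1}).
\]
Then $L^1=L_k(g)$. The $q$ intervals are disjoint, have equal length, and lie in $[\beta_{k-1},1)$. Exchanging two of them preserves the law of $(u_i)$ and does not affect $z^{g,k-1}$. So, for every fixed sample, $E_uL^j=E_uL_k(g)$ for all $j$.

Let $\mathcal F$ be the $\sigma$-field that reveals the set $\{i:u_i<\beta_{k-1}\}$ and the pairs $(u_i,X_i)$ for $i$ in that set. The vector $z^{g,k-1}$ is $\mathcal F$-measurable, and $v_i^j=0$ at revealed indices. Given $\mathcal F$, the other pairs are independent, and each has the product of the uniform law on $[\beta_{k-1},1)$ and $\nu$ as its law. By (\ref{chain}) and (\ref{half}), for $t>0$,
\[
P(v_i^j>t\mid\mathcal F)\le2b_k\min(1,2^kt^{-2})\le\tfrac12\min(1,4w_kt^{-2})\le P\big(2\sqrt{w_k}\,\zeta_i>t\big).
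\]
As $\psi_k$ is nondecreasing, (\ref{semigroup}) gives $E(e^{L^j}\mid\mathcal F)\le1$. For each $i$, at most one of the $v_i^j$ is nonzero. Jensen's inequality, followed by Lemma \ref{na} applied conditionally on $\mathcal F$, yields
\[
E\exp\big(q\,E_uL_k(g)\big)=E\exp\Big(E_u\sum_jL^j\Big)\le E\prod_je^{L^j}\le1 .
\]
Since $4qw_k\ge2^k$, Markov's inequality gives $P(E_uL_k(g)>4xw_k)\le\exp(-2^kx)$. Now (U), (\ref{start}) and (\ref{telescope}) prove (\ref{last}). The proof of (\ref{chevet}) is complete.

\medskip

\noindent\textit{Step 6: the two-sided estimate.} The upper bound is (\ref{chevet}) with $N=1$, because $\sigma(\cG)\le2D_1(\cG)$ and $\|\bar a\|_\infty\le\theta(A)$. Classes consisting of one function satisfy $D_1\le\sigma$, and give the lower bound $\kappa(A)$. Lemma \ref{test} with $\eta\equiv1$ gives the lower bound $\theta(A)/C$.

\subsection{Functional central limit theorems}

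\begin{proof}[Proof of Theorem \ref{main}]
\textit{Sufficiency.} Assume (C1) and (C2), and let $\cG$ be Donsker. We may center its elements. By Lemma \ref{scalar}, $\lambda_n(hh')\to\lambda(hh')$ and (\ref{negl}) holds. Lindeberg's theorem therefore gives convergence of the finite dimensional laws of $Z_n$ to those of $Z$.

The class $\cG$ is totally bounded in $L_2(\nu)$. Given $\delta>0$, let $\pi g$ be the first nearest point to $g$ in a finite $\delta$-net of $\cG$, and put $\cG_\delta=\{g-\pi g:g\in\cG\}$. A Donsker class is asymptotically equicontinuous in mean (van der Vaart and Wellner [1996], Corollary 2.3.12). With (T1), this gives
\[
\lim_{\delta\downarrow0}\lim_{N\to\infty}D_N(\cG_\delta)=0 .
\]
By (T1), Theorem \ref{ineq} and (\ref{negl}), for every $N$ with $D_N(\cG_\delta)<\infty$,
\[
\limsup_nE\sup_{h,g}|Z_n(h,g)-Z_n(h,\pi g)|\le C\Big[\delta\sup_n\kappa(A_n)+D_N(\cG_\delta)\sup_n\theta(A_n)\Big].
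\]
Both suprema are finite, by Lemma \ref{scalar} and (C2). So the right side tends to $0$ when $N\to\infty$ and then $\delta\downarrow0$. By (C1), each of the finitely many processes $Z_n(\cdot,\pi g)$ is asymptotically tight in $\ell^\infty(\cH)$. The finite partition criterion (van der Vaart and Wellner [1996], Theorems 1.5.4 and 1.5.6) shows that $Z_n$ is asymptotically tight, and the F.C.L.T. follows.

\smallskip

\textit{Necessity.} Taking $U=\R$ and $\cG=\{x\mapsto x\}$ gives (C1). Suppose that (C2) fails. Put $\eta_0=1$ and $\eta_n=(1+\max_{p\le n}\theta(A_p))^{-1/2}$. Then $\eta_n\downarrow0$, while $\eta_n\theta(A_n)$ is unbounded. The class $\cG_\eta$ of Lemma \ref{test} is Donsker. By (\ref{lower}), $\sup_{h,g}|Z_n(h,g)|$ is not bounded in probability, so the F.C.L.T. fails.

\smallskip

\textit{The last assertion.} It remains to show that the F.C.L.T. forces $\cG$ to be Donsker. Let $|h|\ge c>0$ on an interval of length $\ell>0$. The tight process $Z(h,\cdot)$ is a nonzero multiple of the $\nu$-Brownian bridge. So $\cG$ is totally bounded for the standard deviation distance, and $Z_n(h,\cdot)$ is asymptotically equicontinuous for it.

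Write $\|\cdot\|_\delta$ for the supremum over the differences $g-g'$ of standard deviation at most $\delta$. Let $Y_i=\delta_{X_i}-\delta_{X_i'}$, where $(X_i')$ is an independent copy of the sample. Given $p$, take $n=\lceil(p+1)/\ell\rceil$, so that the interval contains at least $p$ grid points. By contraction,
\[
P\Big(\frac c{\sqrt n}\Big\|\sum_{i\le p}Y_i\Big\|_\delta>t\Big)
\le2P\Big(\frac1{\sqrt n}\Big\|\sum_{i\le n}h(i/n)Y_i\Big\|_\delta>t\Big)
\le4P\big(\|Z_n(h,\cdot)\|_\delta>t/2\big).
\]
Chebyshev's inequality, applied to the second sample, gives
\[
\Big(1-\frac{\delta^2}{t^2}\Big)P\Big(\frac1{\sqrt p}\Big\|\sum_{i\le p}(\delta_{X_i}-\nu)\Big\|_\delta>2t\Big)\le P\Big(\frac1{\sqrt p}\Big\|\sum_{i\le p}Y_i\Big\|_\delta>t\Big).
\]
As $n/p$ is bounded, the empirical process indexed by $\cG$ is asymptotically equicontinuous. Hence $\cG$ is Donsker.
\end{proof}

\begin{proof}[Proof of Corollary \ref{entropy}]
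Necessity follows from Theorem \ref{main} and Lemma \ref{scalar}. For sufficiency we verify (C1) by means of Theorem 2.11.1 of van der Vaart and Wellner [1996]. For a sum of independent processes on a totally bounded index set, that theorem gives weak convergence under four conditions: convergence of the covariances, the Lindeberg condition for the supremum norms of the summands, condition (\ref{equi}), and
\[
\int_0^{\delta_n}\sqrt{\log N(t,\cH,d_n)}\,dt\to0\quad\text{in probability whenever }\delta_n\downarrow0,
\]
where $d_n^2(h,h')=n^{-1}\sum_i\xi_i^2(h-h')^2(i/n)$. Its measurability requirement is met, since the suprema involved are suprema of continuous functions of $(\xi_1,\dots,\xi_n)$.

By (C2) and (\ref{sandwich}), $\lambda_n(H^2)$ is bounded. By (\ref{ue}), the packing numbers of $\cH$ in $L_2(\lambda_n)$ at any fixed radius are then bounded in $n$. So (\ref{osc}) shows that $\cH$ is totally bounded in $L_2(\lambda)$. It also gives (\ref{equi}) and convergence of the covariances. For $t>0$, the Lindeberg sum is at most
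\[
\lambda_n(H^2)\,E\,\xi_1^2\,\one\big\{|\xi_1|\max_{i\le n}H(i/n)>t\sqrt n\big\},
\]
which tends to $0$ by (\ref{negl}). Finally, $n^{-1}\sum_i\xi_i^2H(i/n)^2$ is bounded in mean. On the event that it is at most $R^2$, the random entropy integral is at most $R$ times the integral in (\ref{ue}) restricted to $(0,\delta_n/R)$, and this tends to $0$. Thus (C1) holds, and Theorem \ref{main} applies. If $\cH$ is uniformly bounded, (C2) and (\ref{negl}) are automatic.
\end{proof}

\section*{References}

{\small
\begin{description}\setlength{\itemsep}{0pt}
\item van den Berg, J. and Kesten, H. [1985]. Inequalities with applications to percolation and reliability. \textit{J. Appl. Probab.} 22, 556--569.
\item Boucheron, S., Lugosi, G. and Massart, P. [2013]. \textit{Concentration Inequalities}. Oxford University Press.
\item Chevet, S. [1978]. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. \textit{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach 1977--1978}, expos\'e 19.
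\item Dudley, R. M. and Philipp, W. [1983]. Invariance principles for sums of Banach space valued random elements and empirical processes. \textit{Z. Wahrsch. Verw. Gebiete} 62, 509--552.
\item El-Dakkak, O. [2008]. Limit behaviour of sequential empirical measure processes. arXiv:0810.5565.
\item Gin\'e, E. and Zinn, J. [1984]. Some limit theorems for empirical processes. \textit{Ann. Probab.} 12, 929--989.
\item Joag-Dev, K. and Proschan, F. [1983]. Negative association of random variables with applications. \textit{Ann. Statist.} 11, 286--295.
\item Ledoux, M. and Talagrand, M. [1986]. Conditions d'int\'egrabilit\'e pour les multiplicateurs dans le TLC banachique. \textit{Ann. Probab.} 14, 916--921.
\item Ledoux, M. and Talagrand, M. [1991]. \textit{Probability in Banach Spaces}. Springer.
\item Massart, P. [2000]. About the constants in Talagrand's concentration inequalities for empirical processes. \textit{Ann. Probab.} 28, 863--884.
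\item Morrow, G. J. and Philipp, W. [1986]. Invariance principles for partial sum processes and empirical processes indexed by sets. \textit{Probab. Theory Related Fields} 73, 11--42.
\item Palm, N. and Nagler, T. [2025]. Uniform central limit theorems for non-stationary processes via relative weak convergence. arXiv:2505.02197.
\item Pollard, D. [1984]. \textit{Convergence of Stochastic Processes}. Springer.
\item Scholze, F. A. and Steland, A. [2024]. On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.
\item Szyszkowicz, B. [1996]. Weighted approximations of partial sum processes in $D[0,\infty)$. I. \textit{Studia Sci. Math. Hungar.} 31, 323--353.
\item Talagrand, M. [1987]. Donsker classes and random geometry. \textit{Ann. Probab.} 15, 1327--1338.
\item Talagrand, M. [1996]. New concentration inequalities in product spaces. \textit{Invent. Math.} 126, 505--563.
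\item Talagrand, M. [2014]. \textit{Upper and Lower Bounds for Stochastic Processes}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. [1996]. \textit{Weak Convergence and Empirical Processes}. Springer.
\item Ziegler, K. [1997]. Functional central limit theorems for triangular arrays of function-indexed processes under uniformly integrable entropy conditions. \textit{J. Multivariate Anal.} 62, 233--272.
\end{description}}

\end{document}
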